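# Testing Decision Trees to Any Accuracy with Sub-Learning Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many uniform random examples are needed to tell a decision tree of size $s$ over $[0,1]^d$, for constant $d$, from a function that is $\epsilon$-far from all trees of a somewhat larger size $s'$. Kearns and Ron did this with $s^{1/2+\delta}$ examples and $s'=O(s^{1+2\delta})$, but only for $\epsilon$ very close to $1/2$. We give a test for every $\epsilon>0$. For any $1\le k\le\sqrt s$, it uses $\tilde O(s/k)$ examples and has $s'=\tilde O(sk^{d-2})$. In the plane this gives $\tilde O(\sqrt s)$ examples and $s'=\tilde O(s)$, both optimal up to logarithmic factors. We show that no such test exists in three or more dimensions. We also show that for $s'=s$ and a fixed small $\epsilon$, the sample complexity is $s^{1\pm o(1)}$ in every dimension $d\ge2$. The test rests on a lemma that turns concentration of the Haar spectrum of a Boolean function into a decision tree.

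## 1 Introduction

Learning a decision tree with $s$ leaves takes $\Omega(s)$ examples. Kearns and Ron [KR00] asked whether a smaller sample can reveal that a good tree exists. Their main result (Theorem 2 of their paper) concerns the uniform distribution on $[0,1]^d$. For constant $d$ and $C\ge1$, it uses $\tilde O(s^{(1+1/C)/2})$ examples, accepts trees of size $s$, and rejects every function whose distance from the trees of size $2^{d+1}(2s)^{1+1/C}$ exceeds

$$\frac12-\frac1{2^{d+5}(Cd)^{d-1}}. \tag{1}$$

Acceptance therefore promises only a tree that is slightly better than a coin flip. Even for $d=2$, the promised error is above $0.496$. Kearns and Ron named this distance as one of two aspects of their results in need of improvement. Can a sample that is too small for learning certify a tree with error one percent?

We show that it can, in every fixed dimension. In the plane, for any constant $\epsilon$, our test uses $\tilde O(\sqrt s)$ examples and certifies a tree of size $O(s\log^3s)$ and error $\epsilon$. This improves the distance, the size and the number of examples at once. For $d\ge3$, it certifies a tree of size $s^{1+1/C}$ and error $\epsilon$ from $\tilde O(s^{1-1/(Cd)})$ examples. If the distance (1) is enough, then $\tilde O(\sqrt s)$ examples suffice for every $d$ and $C$.

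Both the growth in size and the difference between two and three dimensions are unavoidable. In the plane, $s^{1-o(1)}$ examples are necessary if the size may grow by only one percent. For $d\ge3$ the same is true of growth by any constant factor, and a test with $\tilde O(\sqrt s)$ examples must let the size grow to about $s^{3/2}$. Our test attains this size when $d=3$. All these lower bounds hold at an absolute constant distance.

How does the test work? Like that of Kearns and Ron, it compares the labels of examples that share a cell in one of several grids. Their test looks for a single grid that explains a small part of the function. Ours combines all the grids, and measures the distance of the function from the linear span of their cells. A small tree is close to this span. The main step is a converse: a *Boolean* function close to the span is close to a small tree.

Some questions remain. We do not remove the exponential dependence on $d$, and we do not treat queries. In the plane, the smallest size factor that permits $\tilde O(\sqrt s)$ examples lies somewhere between $1.01$ and $O(\log^3 s)$. For $d\ge3$ we do not determine the whole tradeoff between size and examples.

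### Prior Work

For $d=1$, Balcan, Blais, Blum and Yang [BBBY12] showed that $O(\sqrt s)$ examples suffice for any constant $\epsilon$, with no growth in size. For $d\ge2$ we know of no earlier test that reaches arbitrary $\epsilon$ with $o(s)$ random examples. Blais, Ferreira Pinto and Harms [BFH21] proved an $\Omega(s/\log s)$ lower bound when the distribution is unknown. They noted that under the uniform distribution, the sample complexity of testing with $s'=s$ was not known. The lower bound for that case was $\Omega(\sqrt s)$ [KR00], and our Theorem 6 settles the exponent. The tests for trees over the Boolean cube in [BLT22, BH22] use queries and allow the size to grow quasipolynomially.

Several of our tools come from earlier work. Dyadic grids of all shapes appear in [KR00], and in the identity test for histograms of Diakonikolas, Kane and Peebles [DKP19]. Dynamic programming over dyadic trees, and its connection with Haar bases, is due to Donoho [Don97]. Refinements of arbitrary trees by dyadic ones are studied by Chatterjee and Goswami [CG21]. The estimator of Section 3 is the standard one for quadratic functionals; see [Lau96], and [KV18] for a related use in learning. Our main lemma is in the spirit of the comparison of degree and depth by Nisan and Szegedy [NS94], and of the theorem of Friedgut, Kalai and Naor [FKN02].

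The lower bounds use moment matching as in [RRSS09], the familiar pinwheel, the interlocking rods from the study of binary space partitions [PY92], and the not-all-equal function of [NS94].

### Outline

Section 2 gives definitions. Section 3 shows how to estimate the quantity on which the test is based. Section 4 proves the main theorem, and Section 5 proves the lower bounds.

## 2 Definitions

Throughout, $d\ge2$ is a constant on which hidden constants may depend. Logarithms are to base 2, and sets of measure zero are ignored. Target functions $f:[0,1]^d\to\{-1,+1\}$ are measurable, and examples and distances are taken under the uniform distribution. A *box* $B$ is a product of intervals. We write $B_i$ for its length in coordinate $i$, and $V(B)$ for its volume.

Let $\mathrm{DT}^d_s$ be the class of functions computed by trees with at most $s$ leaves, in which each internal node compares one coordinate with a threshold. We identify each node with the box of inputs that reach it, and write $|T|$ for the number of leaves of $T$.

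**Definition 1** ([KR00]) *The class $\mathrm{DT}_s^d$ is* testable with rejection boundary $(\mathrm{DT}^d_{s'},\epsilon)$ in $m$ examples *if some algorithm, given $m$ random examples of $f$, accepts with probability at least $2/3$ when $f\in\mathrm{DT}_s^d$, and rejects with probability at least $2/3$ when $\mathrm{dist}(f,\mathrm{DT}^d_{s'})>\epsilon$.*

**Definition 2** *A* dyadic box of shape *$a=(a_1,\dots,a_d)$ is a cell of the regular grid on $[0,1]^d$ with side $2^{-a_i}$ in coordinate $i$. A* dyadic partition of depth *$r$ consists of the $2^r$ leaves of a complete tree of depth $r$ in which each internal node halves its box along some coordinate. For a box $B$, we let $f_B$ be the restriction of $f$ to $B$, rescaled to $[0,1]^d$.*

Let $A^i_j$ be the operator that averages a function over the dyadic interval of length $2^{-j}$ containing $x_i$, keeping the other coordinates fixed. Put $A^i_{-1}=0$. For $\ell\in\mathbb Z_{\ge0}^d$, let $|\ell|=\sum_i\ell_i$ and

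$$D_\ell=\prod_{i=1}^d\left(A^i_{\ell_i}-A^i_{\ell_i-1}\right).$$

The $D_\ell$ are the projections onto the levels of the tensor Haar basis. They are mutually orthogonal and sum to the identity. Moreover, $A^i_jD_\ell$ equals $D_\ell$ if $\ell_i\le j$, and is zero otherwise.

**Definition 3** *Let $\Pi_n=\sum_{|\ell|\le n}D_\ell$, and let $\mathcal H_n$ be its range. The* tail *of $f$ at level $n$ is $\tau_n(f)=\|f-\Pi_nf\|_2^2$.*

The operator $\prod_iA^i_{a_i}=\sum_{\ell\le a}D_\ell$ averages over the boxes of shape $a$. Hence $\mathcal H_n$ is spanned by the indicators of the dyadic boxes of volume $2^{-n}$, and $\dim\mathcal H_n\le2^n(n+1)^{d-1}$.

## 3 Estimating the Tail

We begin with the statistical part of the test, which plays the role that the Birthday Paradox has in [KR00].

**Lemma 1** *For $\eta\in(0,1)$, the tail $\tau_n(f)$ can be estimated to within $\eta$, with probability at least $3/4$, from*
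$$p=O\left(2^{n/2}(n+1)^{(d-1)/2}/\eta+1/\eta^2\right)$$
*examples, in time $p\cdot\mathrm{poly}(n)$.*

**Proof:** Let $\kappa(x,y)=\sum_\psi\psi(x)\psi(y)$, where $\psi$ ranges over the orthonormal Haar basis of $\mathcal H_n$. Given examples $x^1,\dots,x^p$, let $Z$ be the average of $\kappa(x^i,x^j)f(x^i)f(x^j)$ over all pairs $i<j$. Then $\mathrm E[Z]=\|\Pi_nf\|_2^2=1-\tau_n(f)$.

Each term has second moment $\iint\kappa^2=\dim\mathcal H_n$. Two terms that share one example have covariance at most $\|\Pi_nf\|_2^2\le1$, and terms that share none are independent. Therefore
$$\mathrm{Var}[Z]\le \frac4p+\frac{4\dim\mathcal H_n}{p^2},$$
and Chebyshev's inequality applies to the estimate $1-Z$.

To compute $Z$, it suffices to know $\sum_if(x^i)\psi(x^i)$ and $\sum_i\psi(x^i)^2$ for each $\psi$. Each example lies in the support of at most $(n+1)^d$ of the functions $\psi$. ∎

## 4 Decision Trees

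**Theorem 2** *Let $s\ge2$, $\epsilon\in(0,1/2]$ and $1\le k\le\sqrt s$, and put $\lambda=\epsilon^{-1}\log(s/\epsilon)$. Then $\mathrm{DT}^d_s$ is testable with rejection boundary $(\mathrm{DT}^d_{s'},\epsilon)$ in $m$ examples, where*
$$s'=O\left(s\,k^{d-2}\lambda^{3d/2}\right),\qquad m=O\left(\frac sk\,\lambda^4\log^{d/2}(s/\epsilon)\right).$$
*The running time is $m\cdot\mathrm{polylog}(s/\epsilon)$.*

For $d=2$ the size does not depend on $k$. Taking $k=\sqrt s$ gives $s'=O(s\lambda^3)$ with $\tilde O(\sqrt s/\epsilon^4)$ examples. For $d\ge3$ and constant $\epsilon$, taking $k=s^{1/(Cd)}$ gives $s'\le s^{1+1/C}$ for large $s$, with $\tilde O(s^{1-1/(Cd)})$ examples.

The proof uses two lemmas that relate tails to trees. The first is the main one.

**Lemma 3** *For every $f:[0,1]^d\to\{-1,+1\}$ and every integer $n\ge1$, some decision tree with at most $2^{dn/2}$ leaves is within distance $4dn\sqrt{\tau_n(f)}$ of $f$.*

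**Proof:** Let $\|\cdot\|_B$ and $\langle\cdot,\cdot\rangle_B$ be the $L^2$ norm and inner product under the uniform distribution on $B$. Put $\tau=\tau_n(f)$ and $t(B)=\|f-\Pi_nf\|_B$.

We grow a tree of dyadic boxes in $n$ stages. Each box at each stage will have a shape $a$ in which one entry equals some value $a^+$ and all the others equal some $a^-\le a^+$. Its stage will be $a^++a^-$. Call coordinate $i$ a *leader* if $a_i=a^+$. Define the *cap* of each coordinate $i$ by
$$c_i=n-\max_{j\ne i}a_j .$$
Then $c_i-a_i=n-a^+-a^-$ for every $i$. For a box $B$ of stage less than $n$, let
$$u_i=(I-A^i_{c_i-1})f .$$
We claim that if $i$ is a leader and $j\ne i$, then

$$\min\left(\|u_i\|_B^2,\ \|u_j\|_B^2\right)\le7\,t(B). \tag{2}$$

Here $c_i=n-a^-$ and $c_j=n-a^+$. Consider the three operators
$$\Big(I-\prod_{j'\ne i}A^{j'}_{a^-}\Big)(I-A^i_{c_i-1}),\qquad (I-A^i_{a^+})(I-A^j_{c_j-1}),\qquad (I-A^i_{c_i-1})(I-A^j_{c_j-1}).$$
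All the averages in them stay inside $B$, so they are orthogonal projections on $L^2(B)$. Each of them annihilates $\mathcal H_n$:

- A level $\ell$ that survives the first has $\ell_i\ge n-a^-$, and $\ell_{j'}>a^-$ for some $j'\ne i$.
- A level that survives the second has $\ell_i>a^+$ and $\ell_j\ge n-a^+$.
- A level that survives the third has $\ell_i+\ell_j\ge2n-a^+-a^->n$.

In each case $|\ell|>n$. So each operator maps $f$ to a function of norm at most $t(B)$ on $B$.

On $B$, let $\bar u_i$ be the average of $u_i$ over all coordinates other than $x_i$, and let $\bar u_j$ be the average of $u_j$ over $x_i$. The three bounds say that

$$\|u_i-\bar u_i\|_B\le t(B),\qquad\|u_j-\bar u_j\|_B\le t(B),\qquad\langle u_i,u_j\rangle_B\le t(B)^2. \tag{3}$$

We now use the fact that $f$ is Boolean. Averages of $f$ lie in $[-1,1]$, so $fu_i$ and $fu_j$ both take values in $[0,2]$. Thus $0\le u_iu_j\le4$ pointwise, and (3) gives $\|u_iu_j\|_B\le2t(B)$.

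The function $\bar u_i$ depends only on $x_i$, while $\bar u_j$ does not depend on $x_i$. Hence
$$\|\bar u_i\|_B\|\bar u_j\|_B=\|\bar u_i\bar u_j\|_B\le\|u_iu_j\|_B+2\|u_i-\bar u_i\|_B+2\|u_j-\bar u_j\|_B\le6t(B).$$
By (3) and orthogonality, one of $\|u_i\|_B^2$ and $\|u_j\|_B^2$ is at most $6t(B)+t(B)^2$. Both are also at most 1, and (2) follows.

Call coordinate $i$ *heavy* at $B$ if $\|u_i\|_B^2>7t(B)$. We split $B$ as follows.

1. If some leader is heavy, halve $B$ along it. The caps of the other coordinates drop by one. By (2), none of them is heavy.
2. If no leader is heavy and $a^+=a^-$, then no coordinate is heavy. Halve $B$ along the first coordinate. The other caps drop by one.
3. If no leader is heavy and $a^+>a^-$, halve $B$ along every coordinate except the leader. Only the cap of the leader drops, by one.

In each case the new shapes have the required form, the stage increases by one, and no heavy coordinate has its cap lowered. The boxes of stage $n$ are the leaves. Their depth is $a^++(d-1)a^-=n+(d-2)a^-\le dn/2$, which gives the size bound.

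Label each leaf $L$ with the majority value of $f$ on it. The error rate on $L$ is at most half the variance of $f$ there. Since $c_i=a_i$ at a leaf, this variance is
$$\Big\|\Big(I-\prod_iA^i_{c_i}\Big)f\Big\|_L^2\le\sum_i\|(I-A^i_{c_i})f\|_L^2 .$$

Fix $i$. If the cap of $i$ never dropped on the path to $L$, then $(I-A^i_{c_i})f=(I-A^i_n)f$, whose squared norm on the whole cube is at most $\tau$. Otherwise $(I-A^i_{c_i})f$ is the function $u_i$ of the last box at which the cap dropped, and $i$ was not heavy at that box. Therefore
$$\sum_LV(L)\,\|(I-A^i_{c_i})f\|_L^2\le\tau+7\sum_{B\text{ of stage}<n}V(B)\,t(B)\le\tau+7n\sqrt\tau\le8n\sqrt\tau .$$
The second inequality is Cauchy–Schwarz, applied to the partition formed by each stage. Summing over $i$ and dividing by two proves the lemma. ∎

The second lemma goes in the other direction. It also divides a tree into pieces that can be tested separately.

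**Lemma 4** *For every $f\in\mathrm{DT}^d_s$ and all integers $r,n\ge0$, there is a dyadic partition $\mathcal P$ of depth $r$ such that*
$$2^{-r}\sum_{B\in\mathcal P}\tau_n(f_B)\le8^d\left(s/2^{r+n}\right)^{2/3}.$$

**Proof:** Let $T$ be a tree for $f$ with at most $s$ leaves. We build nested dyadic partitions $\mathcal P_0,\mathcal P_1,\dots$, where $\mathcal P_j$ has depth $j$. Call a box *pure* if it lies in a leaf of $T$. A pure box is halved arbitrarily. For any other box, take the deepest node of $T$ that contains it. The threshold of that node passes through the interior of the box, and we halve the box along the coordinate tested there.

Let $x$ lie in a leaf $R$ of $T$, and let $\delta_i(x)$ be the distance from $x_i$ to the nearer end of the $i$th side of $R$. As long as the box containing $x$ is impure, its $i$th side is halved only when it contains the threshold of an ancestor of $R$. At that moment the side has length at least $\delta_i(x)$. So if the box of $\mathcal P_j$ containing $x$ is impure, then $\prod_i(\delta_i(x)/2)\le2^{-j}$.

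The integral of $(\delta_i/2)^{-2/3}$ over the $i$th side of $R$ is $6\cdot2^{1/3}R_i^{1/3}\le8R_i^{1/3}$. By Markov's inequality and concavity, the impure boxes of $\mathcal P_j$ have total volume at most

$$2^{-2j/3}\,8^d\sum_RV(R)^{1/3}\le8^d(s/2^j)^{2/3}. \tag{4}$$

Take $\mathcal P=\mathcal P_r$. Let $g$ equal $f$ on the pure boxes of $\mathcal P_{r+n}$, and zero elsewhere. For each $B\in\mathcal P$ we have $g_B\in\mathcal H_n$, so $\tau_n(f_B)\le\|f_B-g_B\|_2^2$. Average over $B$ and apply (4) with $j=r+n$. ∎

> **Testing Algorithm for Decision Trees**
>
> Input: $s$, $d$, $\epsilon$ and $k$.
>
> 1. Let $r=\lfloor\log(s/k^2)\rfloor$. Let $n$ be the least positive integer with $8^d(s/2^{r+n})^{2/3}\le\epsilon^2/(48d^2n^2)$, and let $\eta$ be the right-hand side.
> 2. Draw $m=2^{r+1}pJ$ examples, where $p$ is as in Lemma 1 and $J=\Theta(\log s)$.
> 3. For every dyadic box $B$ of volume $2^{-r}$, split the first $pJ$ examples in $B$ into $J$ equal batches. If there are too few, REJECT. Estimate $\tau_n(f_B)$ from each batch by Lemma 1, and let $\hat\tau_B$ be the median.
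> 4. If some dyadic partition $\mathcal P$ of depth $r$ has $2^{-r}\sum_{B\in\mathcal P}\hat\tau_B\le2\eta$, then ACCEPT. Otherwise REJECT.

Figure 1: The test of Theorem 2.

**Proof of Theorem 2:** We analyze the algorithm in Figure 1. Step 3 considers at most $2^r(r+1)^{d-1}$ boxes, and each receives $2pJ$ examples in expectation. Take the constant in $J$ large enough. By Chernoff bounds and a union bound, with probability at least $2/3$ every box receives enough examples and satisfies $|\hat\tau_B-\tau_n(f_B)|\le\eta$. Assume that this happens.

CASE 1: $f\in\mathrm{DT}^d_s$. The partition of Lemma 4 has average tail at most $\eta$, so the algorithm accepts.

CASE 2: $\mathrm{dist}(f,\mathrm{DT}^d_{s'})>\epsilon$, where $s'=2^{r+dn/2}$. Suppose that a partition $\mathcal P$ causes acceptance. Its average tail is then at most $3\eta$. Attach to each $B\in\mathcal P$ the tree that Lemma 3 gives for $f_B$. The resulting tree has at most $s'$ leaves. By concavity of the square root, its error is at most $4dn\sqrt{3\eta}=\epsilon$. This is a contradiction, so the algorithm rejects.

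It remains to bound the resources. Since $k^2\le s/2^r<2k^2$, we have $n=O(\log(s/\epsilon))$ and $1/\eta=O(\lambda^2)$. The minimality of $n$ gives $2^n=O(k^2\lambda^3)$. Hence $s'=O(sk^{d-2}\lambda^{3d/2})$. As $n=O(\lambda)$,
$$p=O\left(k\lambda^{7/2}n^{(d-1)/2}+\lambda^4\right)=O\left(k\lambda^4\log^{(d-2)/2}(s/\epsilon)\right),$$
which gives the stated $m$.

Each example lies in at most $(r+1)^{d-1}$ of the boxes of Step 3. Step 4 is a dynamic program over the dyadic boxes of volume at least $2^{-r}$. A box of volume $2^{-r}$ has value $\hat\tau_B$. The value of a larger box is the minimum, over the $d$ coordinates, of the average value of its two halves. The time bound follows. ∎

### 4.1 Distances Close to One Half

The same statistic achieves the original rejection boundary of Kearns and Ron in every dimension, with a sample size whose exponent does not depend on $C$.

**Theorem 5** *For every constant $C\ge1$ and all sufficiently large $s$, the class $\mathrm{DT}^d_s$ is testable with rejection boundary*
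$$\left(\mathrm{DT}^d_{s^{1+1/C}},\ \frac12-\frac1{2^{d+1}(Cd)^{d-1}}\right)$$
*in $O(\sqrt s\,\log^{(d-1)/2}s)$ examples.*

**Proof:** Choose $n=\log s+O(1)$ with $8^d(s/2^n)^{2/3}\le1/6$. Estimate $\tau_n(f)$ to within $1/6$, and accept if the estimate is at most $1/3$. Assume that the estimate is accurate. By Lemma 4 with $r=0$, trees of size $s$ are accepted.

An accepted function has $\|\Pi_nf\|_2^2\ge1/2$. Put $b=\lceil(n+1)/(Cd)\rceil$, and classify the levels with $|\ell|\le n$ by the numbers $j_i=\lfloor\ell_i/b\rfloor$ for $i<d$. There are at most $(2Cd)^{d-1}$ classes. Every level in a class satisfies $\ell\le a$, where $a_i=(j_i+1)b-1$ for $i<d$ and $a_d=n-b\sum_{i<d}j_i$. For large $s$,
$$|a|=n+(d-1)(b-1)\le(1+1/C)\log s.$$

For the class of largest weight, the function $g=\prod_iA^i_{a_i}f$ has $\mathrm E|g|\ge\|g\|_2^2\ge\frac12(2Cd)^{1-d}$. The grid of shape $a$, labeled by the sign of $g$, is a tree with $2^{|a|}$ leaves and error $(1-\mathrm E|g|)/2$. ∎

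## 5 Lower Bounds

Our first lower bound shows that a polynomial saving over learning requires growth in size.

**Theorem 6** *Let $\gamma>0$ and $K\ge1$ be constants. Testing $\mathrm{DT}^d_s$ requires $\Omega(s^{1-\gamma})$ examples in each of the following cases:*

1. *$d\ge3$ and the rejection boundary is $(\mathrm{DT}^d_{Ks},1/20)$;*
2. *$d\ge2$ and the rejection boundary is $(\mathrm{DT}^d_{1.01s},1/1000)$.*

Trees of size $s$ label any $m$ points in at most $(O(m))^s$ ways, so their VC dimension is $O(s\log s)$. Thus for constant $\epsilon$, $O(s\log s)$ examples suffice to learn a tree of size $s$, and hence to test with $s'=s$ [KR00, Proposition 14]. The sample complexity for the boundary $(\mathrm{DT}^d_s,\epsilon)$ is therefore $s^{1\pm o(1)}$ for every $d\ge2$ and every constant $\epsilon\le1/1000$.

Our second lower bound allows polynomial growth in size.

**Theorem 7** *There is a constant $c>0$ such that, for $d\ge3$ and $s\le s'\le cs^{3/2}$, testing $\mathrm{DT}^d_s$ with rejection boundary $(\mathrm{DT}^d_{s'},1/1000)$ requires $\Omega\left(s/(s')^{1/3}\right)$ examples.*

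So for $d=3$ and $k=\sqrt s$, the size in Theorem 2 is optimal up to logarithmic factors.

It suffices to prove each bound in the smallest dimension stated. Unused coordinates do not bring a function closer to small trees, since any tree can be restricted to its best slice. We work on the domain $[0,N]\times[0,1]^{d-1}$, a row of $N$ unit cubes, which is equivalent to $[0,1]^d$ by scaling.

### 5.1 Constant Growth in Size

We use two random sets that no $t$ coordinates can tell apart. The lemma is a standard form of moment matching, and is proved in the appendix.

**Lemma 8** *For every integer $t\ge1$ and every $\beta>0$, there are an integer $M$ and random sets $S_0,S_1\subseteq\{1,\dots,M\}$ such that:*

- *$S_0\cap I$ and $S_1\cap I$ have the same distribution whenever $|I|\le t$;*
- *$\Pr[S_0\ne\emptyset]\le\beta$;*
- *$S_1$ is never empty, and $\mathrm E|S_1|\le2$.*

A nonempty set will complete a geometric obstacle to decision trees. One obstacle occupies little volume. We therefore repeat the construction at many scales, which keeps the distance independent of $t$.

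**Patterns.** Divide a cube into $w^d$ equal *cells*. A *rod* is a run of consecutive cells along one coordinate, called its direction. A *pattern with parameter $q$* is a family of disjoint rods, arranged in *groups* that each fill the same fraction $\rho$ of the cube. There are two or three *fixed* groups and $M$ *optional* groups. We require the following property.

(∗) Whichever optional groups are present, a decision tree can cut the cube along cell boundaries into regions that each meet only parallel rods. If no optional group is present, no rod is cut. Otherwise only the rods of one designated fixed group are cut, each into at most $2q$ pieces.

We give patterns for every $M$ below. Given $t$ and $q$, take $M,S_0,S_1$ from Lemma 8 with $\beta=1/(400q)$. Put $\delta=10^{-4}$ and $\Lambda=8/\delta^2$. Choose $H$ with $(1-\rho)^H\le\delta/2$, and let $v=w^{-dH}/(2^d\Lambda)$. None of these depends on $s$. Let $N=\lfloor sv/1.01\rfloor$, so that $s\le1.02N/v$ for large $s$.

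**The random functions.** For $b\in\{0,1\}$ we define $f_b$ recursively. The $N$ unit cubes have level 0. In each cube of level $j<H$, draw an independent copy of $S_b$, and place the fixed groups together with the optional groups indexed by $S_b$. Every uncovered cell becomes a cube of level $j+1$. Cubes of level $H$ are labeled $+1$.

The volume of each placed rod is a multiple of $2^dv$. Divide the rod by a regular grid into *tiles* of volume $v$, with two parts along its direction and an even number of parts along each other coordinate. Label its tiles as a checkerboard.

Let $U$ be the sum of the volumes of all cubes of level less than $H$, and let $W$ be the total volume of the cubes of level $H$.

**Lemma 9** *As $s\to\infty$, the following hold with probability $1-o(1)$: $f_0$ is a tree of size at most $s$, and $f_1$ has $\rho U\ge N/6$ and $W\le\delta N$. Moreover, the statistical distance between $m$ examples of $f_0$ and $m$ examples of $f_1$ is at most $m^{t+1}/N^t$.*

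**Proof:** The unit cubes are filled independently, from a distribution that does not depend on $s$. By the law of large numbers, the first two claims reduce to bounds on expectations in one unit cube.

To compute $f_0$, apply (∗) in each cube. Cut each region into lines of cells parallel to its rods, and each line into pieces of rods and uncovered cells. Then cut the pieces along their tiles, and recurse in the uncovered cells. If no rod is cut, the leaves are tiles and cubes of level $H$, and there are at most $1/v$ of them. Each tile of a cut rod adds at most $2q$ leaves. The designated groups have total volume at most 1, and each is cut with probability at most $\beta$, given that its cube occurs. So the expected number of leaves is at most $(1+2q\beta)/v=1.005/v$. As $1.01N/v\le s$, the first claim follows.

For $f_1$, in one unit cube we have $\mathrm E[W]\le(1-\rho)^H\le\delta/2$. Each cube contains at most five groups in expectation, so $1-\mathrm E[W]\le5\rho\,\mathrm E[U]$. Hence $\rho\,\mathrm E[U]>1/6$, and the second claim follows.

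Now fix at most $t$ points in a cube. They meet at most $t$ optional groups. By Lemma 8, the set of points covered at this level has the same distribution for both values of $b$. The labels of the covered points are determined, and the other points lie in independently filled cubes of the next level. By downward induction on the level, the labels of the points have the same joint distribution for both $b$.

The two samples can therefore be coupled to agree unless some unit cube receives more than $t$ examples. This has probability at most $\binom m{t+1}N^{-t}$. ∎

We need two more elementary facts. A box *spans* another in coordinate $i$ if its $i$th side contains the other's.

**Lemma 10** *(a) Let $P$ be a placed rod and $L$ a box. Then $\left|\int_{L\cap P}f_b\right|\le\max_RV(L\cap R)$, where $R$ ranges over the tiles of $P$. The integral is zero if $L$ spans $P$ in some coordinate.*

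*(b) Let $T$ be a tree and $Q$ a box that is not contained in a leaf. Then there is a hyperplane $x_i=\xi$ through the interior of $Q$ such that each leaf meeting $Q$ lies on one side of it.*

**Proof:** (a) The integral is a product of one-dimensional integrals of alternating step functions, each with an even number of equal steps. A factor is zero when it is taken over all the steps. If its interval contains a full step, its absolute value is at most the step length. Otherwise the interval meets at most two steps, of opposite signs, and the factor is at most the larger overlap in absolute value.

(b) Take the threshold of the deepest node that contains $Q$. ∎

Note also that a box that meets another, and spans it in no coordinate, has a corner in its interior.

**Proof of Theorem 6:** In each case we give a pattern for which $f_1$ is beyond the rejection boundary whenever $\rho U\ge N/6$ and $W\le\delta N$. Lemma 9 then shows that a test needs $\Omega(N^{t/(t+1)})$ examples. Since $N=\Theta(s)$, it suffices to take $t\ge1/\gamma$.

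CASE 1: $d=3$. Let $q=\lceil300K\rceil$ and $w=q(M+1)$. Index the cells by $(i_1,i_2,i_3)\in\{0,\dots,w-1\}^3$, and read congruences modulo $M+1$. All rods run across the whole cube.

- The first fixed group has direction 1 and $(i_2,i_3)\equiv(0,0)$.
- The second fixed group has direction 2 and $(i_1,i_3)\equiv(0,1)$.
- Optional group $j$ has direction 3 and $(i_1,i_2)\equiv(j,1)$.

These rods are disjoint, and $\rho=(M+1)^{-2}$.

We check (∗). With no optional group, cut the cube into layers according to $i_3$. Otherwise, first separate each layer with $i_2\equiv0$ from its neighbors. This makes $2q$ slabs and cuts only the second fixed group. Then cut the slabs with $i_2\equiv0$ according to $i_3$, and the other slabs according to $i_1$.

Let $T$ have at most $Ks$ leaves. Divide each cube of $f_1$ of level less than $H$ into $q^3$ equal *blocks*. Since $S_1\ne\emptyset$, each block $Q$ is crossed by rods of all three directions. Choose a rod $P$ through $Q$ whose direction is the coordinate $i$ of Lemma 10(b). If $Q$ lies in a leaf, choose any rod through $Q$. The chosen *segments* $P\cap Q$ are disjoint, and their union $Y$ has volume $\rho U\ge N/6$.

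Suppose that a leaf $L$ has $\int_{L\cap P\cap Q}f_1\ne0$ for a chosen segment. By Lemma 10(a), applied to $L\cap Q$, the leaf does not span the segment in either coordinate transverse to $P$. In particular, $Q$ does not lie in a leaf. By the choice of $P$, the leaf does not span the segment in the direction of $P$ either. So $L$ has a corner in the interior of the segment.

Each leaf therefore has a nonzero integral on at most eight segments. By Lemma 10(a), each such integral is at most $2v/q$ in absolute value. Hence $\int_YTf_1\le16|T|v/q$, and
$$\mathrm{dist}(f_1,T)\ge\frac1{2N}\left(\frac N6-\frac{16|T|v}q\right)\ge\frac1{12}-\frac{8.16K}q>\frac1{20}.$$

CASE 2: $d=2$. Let $q=1$ and $w=4M\Lambda$. We describe the pattern in local coordinates $(x,y)$ whose unit is $2M$ cells, so that the square is $[-\Lambda,\Lambda]^2$. Each rod is one cell thick and ten units long, and forms a group by itself.

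| Rod | Extent | Placed in the band | Inner half |
|---|---|---|---|
| $P_1$ | $x\in[-9,1]$ | $y\in[-3,-2]$ | $x\in[-4,1]$ |
| $P_2$ | $y\in[-9,1]$ | $x\in[2,3]$ | $y\in[-4,1]$ |
| $P_3$ | $x\in[-1,9]$ | $y\in[2,3]$ | $x\in[-1,4]$ |
| each optional rod | $y\in[-1,9]$ | $x\in[-3,-2]$ | $y\in[-1,4]$ |

The $M$ optional rods occupy every second column of cells in their band.

We check (∗). With no optional rod, cut at $y=1$, and cut the lower part at $x=1$. Otherwise, first cut at $x=-1$, which crosses only $P_1$. Then cut the left part at $y=-1$, and treat the right part as before.

Put $\epsilon=1/1000$. Suppose that a tree $T$ with $|T|\le1.01s$ is within distance $\epsilon$ of $f_1$. Call a leaf $L$ *small* if $V(L)\le8v$. We show in three steps that $T$ needs nearly one leaf for each tile, and a second leaf for many of them.

*Step 1: a small leaf cannot meet tiles of two different rods, each in area greater than $\delta v$.* If $L$ is small and $V(L\cap R)>\delta v$ for a tile $R$, then

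$$\delta R_i<L_i<8R_i/\delta\qquad(i=1,2). \tag{5}$$

So the corresponding sides of two such tiles differ by a factor less than $\Lambda$. Every tile has length at least $w^{-H}$ along its rod, and thickness at most $vw^H<w^{-H}/\Lambda$. The lengths of tiles at different levels differ by a factor of at least $w\ge\Lambda$. The two rods are therefore parallel and of the same level.

If the rods lie in one square, they are at least one cell apart in the transverse coordinate. A cell has side at least $w^{-H}$, and by (5) the transverse side of $L$ is shorter than that. If they lie in different squares, they are at least $2\Lambda-18$ local units apart in some coordinate. By (5), both sides of $L$ are shorter than $40/\delta<2\Lambda-18$ units. In neither case can $L$ meet both rods.

*Step 2: nearly all the area is covered when each small leaf serves only one tile.* Assign each small leaf $L$ to a tile that it meets in the largest area, and call this area $\mu(L)$. Let $f^*$ equal $f_1$ on the rods and zero elsewhere, and put
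$$\Delta(L)=V(L)-\int_LTf^*\ \ge0 .$$
Then $\sum_L\Delta(L)\le W+2\epsilon N\le(\delta+2\epsilon)N$.

By Lemma 10(a), a rod contributes to $\int_Lf^*$ only if it has a corner of $L$ in its interior. So at most four rods contribute, each at most $v$ in absolute value. For a leaf that is not small, this gives $V(L)\le2\Delta(L)$. For a small leaf, Lemma 10(a) and Step 1 give $V(L)\le\mu(L)+3\delta v+\Delta(L)$. Summing over the leaves, and using $v|T|\le2N$, we obtain

$$\sum_{L\text{ small}}\mu(L)\ge(1-4\epsilon-8\delta)N. \tag{6}$$

*Step 3: many tiles need two leaves.* Call a tile *broken* if no small leaf covers more than $4/5$ of it. In each square of level less than $H$, consider the box $Q=[-3,3]^2$. It contains $4/5$ of every tile in the inner half of a rod of that square.

If $Q$ lies in a leaf, that leaf is not small, and all these tiles are broken. Otherwise take the line given by Lemma 10(b).

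- A line $x=\xi$ breaks the inner tiles of $P_1$ if $\xi\le0$, and those of $P_3$ if $\xi>0$.
- A line $y=\xi$ breaks the inner tiles of $P_2$ if $\xi\le0$, and those of every optional rod if $\xi>0$.

Indeed, the line passes through each such tile, of length five, at least one unit from both ends. Some optional rod is always present. So in every square at least half of one rod is broken, and there are at least $\rho U/(2v)\ge N/(12v)$ broken tiles.

For a tile $R$, let $j_R$ be the number of leaves assigned to it, and let $\theta_R$ be the fraction of $R$ that they cover. Checking $j_R=0$, $j_R=1$ and $j_R\ge2$ separately shows that
$$j_R\ge\mathbf 1[R\text{ is broken}]+5\theta_R-4 .$$
There are at most $N/v$ tiles, and $v\sum_R\theta_R$ is the left side of (6). Hence
$$|T|\ge\frac Nv\left(1+\frac1{12}-20\epsilon-40\delta\right)>\frac{1.05N}v>1.01s,$$
a contradiction. ∎

### 5.2 Polynomial Growth in Size

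**Proof of Theorem 7:** Let $d=3$, and let $q$ be the least even integer that is at least $C_0s'/s$, for a large absolute constant $C_0$. If $c$ is small enough, then $q\le\sqrt s$. Put $N=\lfloor s/q^2\rfloor$, so that $Nq^3\ge C_0s'/2$. Divide each side of each unit cube into $q$ equal intervals, and label the unit cubes independently as follows.

- For $f_0$, choose two of the three coordinates at random. Label each of the $q^2$ columns that they define independently, with $+1$ having probability $1/4$. Thus $f_0\in\mathrm{DT}^3_s$.
- For $f_1$, give each of the $3q$ intervals an independent uniform sign, and let $g_i(x)$ be the sign of the interval containing $x_i$. Set $f_1=+1$ exactly when $g_1=g_2=g_3$. Thus $f_1+\frac12=\frac12(g_1g_2+g_2g_3+g_1g_3)$.

We first show that $f_1$ is likely to be far from small trees. Group the intervals into consecutive pairs, and call a product of three pairs a *block*. A block is *good* if each of its pairs has opposite signs. For large $C_0$, a unit cube has at least $q^3/100$ good blocks with probability at least $0.99$, by a Chernoff bound in each coordinate. By Markov's inequality, with probability at least $0.98$ there are at least $Nq^3/200$ good blocks in all.

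In a good block, choose a uniform value from each of its six intervals. These values define eight points, one uniform in each cell of the block. A point labeled $+1$ has three neighbors labeled $-1$. If a tree $T$ is correct on all eight points, the leaf containing such a point must have a corner in the interior of the block. So in a good block with no corner of a leaf in its interior, $T$ errs on volume at least $q^{-3}$. For $|T|\le s'$ this gives
$$\mathrm{dist}(f_1,T)\ge\frac1{200}-\frac{8s'}{Nq^3}\ge\frac1{200}-\frac{16}{C_0}>\frac1{1000}.$$

We next compare the samples. Given the positions of the examples, the distribution of their labels is determined by the moments $\mathrm E\prod_{x\in S}(f_b(x)+\frac12)$, where $S$ ranges over sets of examples in a common unit cube. Call a coordinate of $x\in S$ *private* if no other member of $S$ lies in the same interval of that coordinate.

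If some $x\in S$ has two private coordinates, both moments are zero. For $f_0$, the column of $x$ contains no other member of $S$. For $f_1$, each of the three terms at $x$ contains a sign that occurs at no other member of $S$.

Suppose that no member has two private coordinates. If $|S|=2$, the two points share either two or three intervals. Both moments are then $1/4$ in the first case and $3/4$ in the second. If $|S|\ge3$, call $S$ *tangled*. The two label distributions thus agree unless some set is tangled.

In a tangled set of size $j$, at least $2j$ of the $3j$ coordinates are not private. So at least $j$ of them repeat the interval of an earlier member. For $j$ uniform points in one cube, this has probability at most $\binom{3j}j(j/q)^j\le(8j/q)^j$. The expected number of tangled sets is therefore at most
$$\sum_{j\ge3}\binom mjN^{1-j}\left(\frac{8j}q\right)^j\le N\sum_{j\ge3}\left(\frac{8em}{Nq}\right)^j .$$
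This is less than $0.02$ when $m\le qN^{2/3}/100$. A test must therefore use $\Omega(qN^{2/3})=\Omega\left(s/(s')^{1/3}\right)$ examples. ∎

## A Proof of Lemma 8

For an integer $G\ge2$, let $M=G^t$, $z_0=0$, and $z_j=G^{j-1}$ for $1\le j\le t+1$. Put $\omega_j=\prod_{i\ne j}|z_j-z_i|^{-1}$. A divided difference of order $t+1$ vanishes on every polynomial $\phi$ of degree at most $t$, so

$$\sum_{j\text{ even}}\omega_j\phi(z_j)=\sum_{j\text{ odd}}\omega_j\phi(z_j). \tag{7}$$

Let $Z_0$ take the values $z_j$ with $j$ even, and $Z_1$ those with $j$ odd, each with probability proportional to $\omega_j$. By (7), the two normalizing constants are equal, and $Z_0$ and $Z_1$ have the same first $t$ moments. Also $Z_1\ge1$ always.

As $G\to\infty$ with $t$ fixed, for each $j\ge1$ we have
$$\frac{\omega_j}{\omega_0}=(1+o(1))\prod_{i=1}^j\frac{z_i}{z_j}=(1+o(1))\,G^{-j(j-1)/2}.$$
Hence $\Pr[Z_0\ne0]\to0$. Since $z_jG^{-j(j-1)/2}\to0$ for $j\ge3$, we also have $\mathrm E[Z_1]\to1$. Fix $G$ so large that $\Pr[Z_0\ne0]\le\beta$ and $\mathrm E[Z_1]\le2$.

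Let $S_b$ be a uniformly random subset of $\{1,\dots,M\}$ of size $Z_b$. For $|I|\le t$, the probability
$$\Pr[I\subseteq S_b]=\mathrm E\binom{Z_b}{|I|}\Big/\binom M{|I|}$$
does not depend on $b$. By inclusion–exclusion, neither does the distribution of $S_b\cap I$. ∎
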